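# Discrete mixture representations for stochastic processes: product families, Gaussian shifts and noncentral squares

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask when a family of laws of a stochastic process can be written as $P_\theta=\sum_i w_\theta(i)\,Q_i$ with countably many fixed distributions $Q_i$. For independent coordinates this holds if and only if the coordinate families have such representations and the family splits into countably many parts, each with a nonzero common minorant. We obtain geometric characterizations of the admissible parameter sets for Gaussian shifts, for sequences of noncentral chi-squared variables, and for squares of shifted continuous Gaussian processes. For example, the white noise model over a Sobolev ball has a representation exactly if the smoothness exceeds $1/2$. We also determine when the mixing coefficients can be chosen to be continuous, and we show that in the two sequence models every representation loses asymptotically all Fisher information.

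## 1. Introduction

A family $\{P_\theta:\theta\in\Theta\}$ of probability measures has a *discrete mixture representation* if there are a countable set $E$, probability measures $Q_i$, $i\in E$, and probability mass functions $w_\theta$ on $E$ such that

$$P_\theta=\sum_{i\in E}w_\theta(i)\,Q_i\qquad\text{for all }\theta\in\Theta. \tag{1}$$

The parameter then acts on the data only through a discrete latent variable $J$ with mass function $w_\theta$. We often say *representation* for short. The classical example is the distribution of $(Z+\sqrt{2\lambda})^2$, with $Z$ standard normal:

$$\chi_1^2(2\lambda)=\sum_{k=0}^\infty \mathrm{Po}(\lambda)(\{k\})\,\chi^2_{2k+1},\qquad\lambda\ge 0. \tag{2}$$

Suppose now that we observe a whole sequence of independent variables with distributions $\chi_1^2(2\lambda_n)$. Applying (2) in each coordinate produces a sequence of Poisson counts, and this sequence has a discrete distribution only if $\sum\lambda_n<\infty$. The obvious necessary condition for (1), domination, holds on the larger set where $\sum\lambda_n^2<\infty$. Which subsets of this larger set admit a representation? The same can be asked for the shifted sequence before squaring, and for squares of shifted Gaussian processes in continuous time.

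We answer all three questions. For shifts, the parameter set must be a countable union of sets of finite Gaussian width, and this suffices. For independent squares there are exactly two sources of representations, the expansion (2) and chaining. For continuous processes on a connected index set that can stay away from zero, squaring does not help at all.

The notion (1) is taken from Baringhaus and Grübel [1], who construct representations on the real line, discuss continuity and loss of information, and name stochastic processes as a topic for further work. They treat distributions on spheres in [2]. In information theory, (1) means exact remote generation from a discrete message without common randomness. In that setting Li and El Gamal [12] give one dyadic scheme for all almost everywhere continuous densities on $\mathbb R^d$. Kendall and Montana [9] show that the two-step kernel of a Markov chain with a transition density has a latent discretization, whereas the one-step kernel need not have one. Related notions for functions of two variables are developed in [19]. Common minorants and Doeblin coefficients are classical; see [11] for a recent account. Mourtada [13] relates Gaussian width to the *upper* envelope of a set of Gaussian densities, whereas we need the lower envelope. We know of no earlier existence criterion for the infinite-dimensional families considered here. The geometric forms of our criteria use theorems of Talagrand [15, 16] and of Bednorz and Latała [4], which are stated in the appendix.

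Section 2 contains the criterion for product families, Theorem 2. Section 3 gives the three characterizations, Theorems 4, 7 and 9. Continuous mixing coefficients are the subject of Section 4, and Fisher information that of Section 5. Section 6 lists some open problems. Proofs are collected in the appendix.

## 2. Existence for product families

All $\sigma$-fields are assumed to be countably generated. We write $|\rho|$ for the total mass of a measure $\rho$, and inequalities between measures are meant setwise. The *Doeblin coefficient* of $T\subset\Theta$ is

$$\alpha(T):=\sup\{|\rho|:\ \rho\le P_\theta\text{ for all }\theta\in T\}.$$

If the $P_\theta$ have densities $f_\theta$ with respect to a $\sigma$-finite measure $\nu$, then their essential infimum is attained along a countable subfamily, so that

$$\alpha(T)=\int\operatorname*{ess\,inf}_{\theta\in T}f_\theta\,d\nu=\inf_{F\subset T\text{ finite}}\int\min_{\theta\in F}f_\theta\,d\nu. \tag{3}$$

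As in Markov chain theory we call $T$ *small* if $\alpha(T)>0$. If (1) holds, then $\Theta$ is covered by countably many small sets, namely the sets $\{\theta:w_\theta(i)\ge1/k\}$. A small set provides only a tiny part of each $P_\theta$, however, and a representation has to exhaust it.

**Proposition 1.** *A family has a discrete mixture representation if and only if there is a countable set $\mathcal R$ of finite measures such that*

$$\sup\{|\rho|:\ \rho\in\mathcal R,\ \rho\le P_\theta\}=1\qquad\text{for all }\theta\in\Theta.$$

*If $\theta\mapsto P_\theta$ is a Markov kernel, the mixing coefficients can then be chosen to be measurable.*

Our first main result shows that under independence a tiny part is enough.

**Theorem 2.** *Let $P_\theta=\bigotimes_{n\ge1}P_{\theta,n}$ on $\prod_{n\ge1}(S_n,\mathcal S_n)$. The family $\{P_\theta:\theta\in\Theta\}$ has a discrete mixture representation if and only if*

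*(a) each coordinate family $\{P_{\theta,n}:\theta\in\Theta\}$ has one, and*

*(b) $\Theta$ is a countable union of small sets.*

No structure is imposed on $\Theta$. Condition (a) holds, for example, for real coordinates with continuous densities [1, Theorem 11(b)]. In the proof we condition a minorant $\rho$ on a cylinder set where the ratio of $\rho$ to $P_\theta$ is nearly maximal. The remaining coordinates are then almost completely minorized, and only countably many cylinder sets are needed.

If the parameters of different coordinates vary freely, we obtain a series criterion reminiscent of Kakutani's theorem [8].

**Corollary 3.** *Suppose in addition that $\Theta=\prod_n\Theta_n$, that $P_{\theta,n}$ depends on $\theta_n$ only, and that (a) holds. Let $\alpha_n$ be the Doeblin coefficient of the $n$th coordinate family. Then a representation exists if and only if $\sum_n(1-\alpha_n)<\infty$.*

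## 3. Geometric criteria

We write $\ell_p^+$ for the nonnegative elements of $\ell_p$, and $e_n$ for the unit vectors. Let $\xi_1,\xi_2,\dots$ be independent copies of a centered, square integrable variable $\xi$. For $T\subset\ell_2$ put

$$m_\xi(T):=\sup_{F\subset T\text{ finite}}\mathbb E\max_{t\in F}\sum_n t_n\xi_n .$$

This functional is monotone, positively homogeneous and additive for Minkowski sums. It does not change under translations or under passage to the closure. We need

$$g(T):=m_Z(T),\qquad v(T):=m_{1-Z^2}(T).$$

The first is the *Gaussian width*. The second is not symmetric: $v(T)$ may be finite while $v(-T)$ is infinite.

### 3.1. Gaussian shifts

Let $P_\theta=\bigotimes_nN(\theta_n,1)$ with $\theta\in\ell_2$. Its $P_0$-density is $\exp(W(\theta)-\|\theta\|_2^2/2)$, where $W(\theta)(x)=\sum_n\theta_nx_n$.

**Theorem 4.** *For $\Theta\subset\ell_2$ the following are equivalent.*

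*(i) The family $\{P_\theta:\theta\in\Theta\}$ has a discrete mixture representation.*

*(ii) $\Theta$ is a countable union of sets of finite Gaussian width.*

*(iii) There are $t_k\in\ell_2$ with $\|t_k\|_2^2\log(k+1)\le1$, $k\in\mathbb N$, such that each $\theta\in\Theta$ equals $\sum_ka_kt_k$ for some $a\in\ell_1^+$.*

**Remark 5.** (a) Condition (iii) yields an explicit representation of Poisson type. The variable $\sup_k|W(t_k)|$ is almost surely finite. For $m\in\mathbb N$ let $A_m$ be the event that it lies in $[m-1,m)$. For a finitely supported sequence $n=(n_k)$ of nonnegative integers let $\mu_{m,n}$ be the finite measure with $P_0$-density $1_{A_m}\prod_k(1+W(t_k)/m)^{n_k}$. The generating function of the Poisson distribution gives

$$P_\theta=e^{-\|\theta\|_2^2/2}\sum_{m,n}\Bigl(\prod_k\mathrm{Po}(ma_k)(\{n_k\})\Bigr)\mu_{m,n}.$$

Thus, if there is any representation, there is one that resembles (2).

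(b) A closed convex set $\Theta$ satisfies (ii) if and only if all its bounded subsets have finite width. Indeed, (ii) and Baire's theorem provide a ball around some $\eta\in\Theta$ whose intersection with $\Theta$ has finite width. Every bounded subset of $\Theta$ lies in a dilation of this intersection about $\eta$.

**Example 6.** Consider the white noise model $dY_s=f(s)\,ds+dB_s$, $0\le s\le1$. Let the Fourier coefficients of $f$ range over the Sobolev ellipsoid $\{\theta:\sum n^{2\beta}\theta_n^2\le1\}$, $\beta>0$. Its width is $\mathbb E(\sum n^{-2\beta}Z_n^2)^{1/2}$. Hence a representation exists if and only if $\beta>1/2$. For $\beta\le1/2$ the family is still compact in total variation, so it can be approximated uniformly by mixtures of finitely many distributions. An exact representation is impossible even with countably many.

### 3.2. Noncentral chi-squared sequences

We recall the chaining functionals [17],

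$$\gamma_q(T,d)=\inf\sup_{t\in T}\sum_{k\ge0}2^{k/q}\operatorname{diam}_d A_k(t).$$

The infimum is over nested partitions $\mathcal A_k$ of $T$ with $\mathcal A_0=\{T\}$ and $\#\mathcal A_k\le2^{2^k}$, and $A_k(t)$ is the cell of $\mathcal A_k$ that contains $t$.

**Theorem 7.** *Let $P_\lambda=\bigotimes_n\chi_1^2(2\lambda_n)$. For $\Lambda\subset\ell_2^+$ the following are equivalent.*

*(i) The family $\{P_\lambda:\lambda\in\Lambda\}$ has a discrete mixture representation.*

*(ii) $\Lambda$ is a countable union of sets $T$ with $v(T)<\infty$.*

*(iii) $\Lambda\subset\ell_1^++\bigcup_{j\ge1}T_j$ for some sets $T_j\subset\ell_2$ with*

$$\gamma_2(T_j,\|\cdot\|_2)+\gamma_1(T_j,\|\cdot\|_\infty)<\infty .$$

The summand $\ell_1^+$ is the range in which the coordinatewise use of (2) is discrete. The theorem says that chaining accounts for everything beyond it. The cone $\ell_1^+$ cannot be replaced by $\ell_1$, as part (c) of the next example shows.

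**Example 8.** (a) The set $\ell_1^+$ is admissible in Theorem 7. It is not admissible in Theorem 4, as Remark 5(b) shows when applied to $\{t\ge0:\|t\|_1\le1\}$.

(b) Suppose that $\Lambda$ is solid, meaning that $0\le\lambda'\le\lambda\in\Lambda$ implies $\lambda'\in\Lambda$. Then a representation exists if and only if $\Lambda\subset\ell_1$. For necessity, apply Corollary 3 to $\prod_n[0,\lambda_n]$. Here $1-\alpha_n$ is at least the total variation distance between $\chi_1^2$ and $\chi_1^2(2\lambda_n)$, which is of order $\lambda_n$.

(c) Split $\mathbb N$ into blocks of lengths $k=2,3,\dots$ and put $a_k=1/(k\log^2k)$. Let $\lambda^0\in\ell_2^+$ be equal to $a_k$ on the block of length $k$. Let $D$ consist of the sequences that have exactly one nonzero entry, equal to $a_k$, in each block. The compact sets $\lambda^0+D$ and $\lambda^0-D$ are mirror images in $\ell_2^+$. Both have finite Gaussian width, since $\sum a_k\sqrt{\log k}<\infty$.

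The first set is admissible in Theorem 7, because $D\subset\ell_1^+$. The second is not. Indeed, every nonempty relatively open subset $T$ of it satisfies, for some $K$,

$$v(T)\ge\sum_{k>K}a_k\bigl(\mathbb E\max_{i\le k}Z_i^2-1\bigr)=\infty,$$

so Baire's theorem rules out (ii).

### 3.3. Squares of continuous processes

Let $G$ be a centered Gaussian process with continuous paths on a compact metric space $K$. We identify its Cameron–Martin space $H$ with a closed subspace of $\ell_2$ through an orthonormal basis; see [5] for background.

**Theorem 9.** *Suppose that $K$ is connected and that $\mathbb P(G_s>0\text{ for all }s\in K)>0$. Then the laws of $(G+\theta)^2$, $\theta\in\Theta\subset H$, have a discrete mixture representation if and only if $\Theta$ is a countable union of sets of finite Gaussian width.*

The assumptions hold, for example, for a stationary Ornstein–Uhlenbeck process on $[0,1]$. The contrast with independent coordinates is sharp. There $\lambda_n=\theta_n^2/2$, so squaring makes the entire Cameron–Martin space admissible.

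**Remark 10.** Independence cannot be dropped from Theorem 2. To see this, observe $(G+\theta)^2$ on a countable dense subset of $K$, and let $\Theta$ be the unit ball of an infinite-dimensional $H$. All finite-dimensional marginal families have representations, being images of finite-dimensional Gaussian shifts. Further, $\Theta$ is small by formula (9) below. Yet Theorem 9 and Remark 5(b) exclude a representation.

## 4. Continuous mixing coefficients

Following [1, Section 3], we call a representation *continuous* if $\theta\mapsto w_\theta\in\ell_1(E)$ is continuous. Let $\Theta$ be a separable metric space, with open balls $\Theta(\theta,r)$.

**Theorem 11.** *(a) An arbitrary family $\{P_\theta:\theta\in\Theta\}$ has a continuous representation if and only if*

$$\lim_{r\downarrow0}\alpha(\Theta(\theta,r))=1\qquad\text{for all }\theta\in\Theta. \tag{4}$$

*(b) For Gaussian shifts with $\Theta\subset\ell_2$ the limit in (4) equals $e^{-\omega(\theta)}$, where $\omega(\theta):=\lim_{r\downarrow0}g(\Theta(\theta,r))$. Hence a continuous representation exists if and only if $\omega\equiv0$.*

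The ellipsoids of Example 6 with $\beta>1/2$ have continuous representations, since for every $N$

$$g(\Theta(\theta,r))\le r\sqrt N+\Bigl(\sum_{n>N}n^{-2\beta}\Bigr)^{1/2}.$$

On the other hand, the closed convex hull of the vectors $e_n/\sqrt{\log(n+1)}$ is compact and satisfies Theorem 4(iii), but it has $\omega(0)\ge\sqrt2$. This family has representations, and all of them are discontinuous.

## 5. Statistical aspects

For the representation (2), the observation carries at most half of the Fisher information in the latent variable [1, Proposition 12]. In one dimension this loss can be reduced by changing the representation, using a free scale parameter as in [14]. Let $Y\sim N(\sqrt{2\lambda},1-\varepsilon)$. Given $Y$, let $J\sim\mathrm{Po}(Y^2/(2\varepsilon))$, and given $J$, let $X/\varepsilon\sim\chi^2_{2J+1}$. Then $X\sim\chi_1^2(2\lambda)$ by (2). If $i(\lambda)$ is the information in $X$, the information in $J$ is at most that in $Y^2$, which is $(1-\varepsilon)^{-2}i(\lambda/(1-\varepsilon))$. This tends to $i(\lambda)$ as $\varepsilon\to0$.

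For sequences no such improvement is possible. Consider the model of Section 3.1 or 3.2, and write $\theta$ for the parameter in either case. Assume that, for each $n$, $\theta+te_n\in\Theta$ for all small $t\ge0$. Let $i_n^X$ be the Fisher information about $\theta_n$ in the observation. For a representation (1) put

$$i_n^J:=\liminf_{t\downarrow0}\frac4{t^2}\sum_{i\in E}\Bigl(\sqrt{w_{\theta+te_n}(i)}-\sqrt{w_\theta(i)}\Bigr)^2\in[0,\infty].$$

This is the Fisher information in $J$ whenever the coefficients are differentiable in quadratic mean.

**Theorem 12.** *For every discrete mixture representation, $i_n^X/i_n^J\to0$ as $n\to\infty$. For Gaussian shifts, moreover,*

$$\sum_{n=1}^\infty\frac{i_n^X}{i_n^J}\le2\sum_{i\in E}w_\theta(i)\log\frac1{w_\theta(i)}.$$

Thus the retained fractions add up to at most twice the entropy of the latent variable. The last step of the proof is an estimate of the kind used for quantized observations in [3].

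## 6. Summary and outlook

For independent coordinates, the existence of a discrete mixture representation reduces to a minorization condition. For Gaussian shifts and noncentral chi-squared sequences this condition is equivalent to a geometric property of the parameter set. Squares of continuous processes require a different argument and, under the assumptions of Theorem 9, behave like shifts.

We have not treated Gaussian families with general unknown covariance, or squares of processes with forced zeros, such as Brownian motion started at the origin. In view of Theorem 12 it would also be of interest to determine the smallest possible entropy of the latent variable.

## Appendix: Proofs

**Proof of Proposition 1.** If (1) holds, let $\mathcal R$ consist of the finite linear combinations of the $Q_i$ with nonnegative rational coefficients.

Conversely, let $\mathcal R=\{\rho_1,\rho_2,\dots\}$. For a finite set $I\subset\mathbb N$ let $\rho_I$ be the least upper bound of the $\rho_j$, $j\in I$, obtained by taking the maximum of densities, with $\rho_\emptyset=0$. For $I\ne\emptyset$ put $\mu_I:=\rho_I-\rho_{I\setminus\{\max I\}}\ge0$.

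Let $D(\theta):=\{j:\rho_j\le P_\theta\}$, and sum $\mu_I$ over the distinct nonempty sets $I$ of the form $D(\theta)\cap\{1,\dots,k\}$. The partial sums telescope to $\rho_I\le P_\theta$, and their masses tend to $1$ by assumption. So the sum is $P_\theta$. Normalizing the nonzero $\mu_I$ gives (1), with

$$w_\theta(I)=|\mu_I|\cdot1\bigl\{D(\theta)\cap\{1,\dots,\max I\}=I\bigr\}.$$

Measurability follows because $\rho_j\le P_\theta$ can be checked on a countable generating algebra. ∎

**Proof of Theorem 2.** Condition (a) is necessary since (1) passes to images, and the necessity of (b) was noted in Section 2.

For sufficiency, write $P_\theta=P_\theta^{\le N}\otimes P_\theta^{>N}$ on $S^{\le N}\times S^{>N}$. Choose a countable generating algebra for each $\mathcal S_n$. Let $\mathcal A_N$ be the algebra on $S^{\le N}$ generated by the corresponding rectangles. The sets $A\times S^{>N}$, with $N\in\mathbb N$ and $A\in\mathcal A_N$, form a countable algebra that generates the product $\sigma$-field.

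A countable union of families with representations has a representation. We may therefore assume that there is a nonzero $\rho$ with $\rho\le P_\theta$ for all $\theta$. For each pair $(N,A)$ with $A\in\mathcal A_N$ and $\rho(A\times S^{>N})>0$ define a probability measure on $S^{>N}$ by

$$\tau_{N,A}(B):=\frac{\rho(A\times B)}{\rho(A\times S^{>N})}.$$

These countably many measures do not depend on $\theta$.

Fix $\theta$ and a rational $q\in(0,1)$. Let $h=d\rho/dP_\theta$, and let $c\in(0,1]$ be its essential supremum. The set $C_0=\{h>qc\}$ satisfies $\rho(C_0)>qc\,P_\theta(C_0)$. We approximate $C_0$ in $P_\theta$-measure, and hence in $\rho$-measure, by sets of the algebra. This gives $N$ and $A\in\mathcal A_N$ with

$$\rho(A\times S^{>N})>qc\,P_\theta^{\le N}(A).$$

On the other hand, $\rho\le cP_\theta$ and independence give

$$\rho(A\times B)\le c\,P_\theta^{\le N}(A)\,P_\theta^{>N}(B)\qquad\text{for all }B.$$

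Together, these inequalities show that $q\,\tau_{N,A}\le P_\theta^{>N}$.

Multiplying the representations in (a) gives a representation of $\{P_\theta^{\le N}:\theta\in\Theta\}$. Let $\mathcal R_N$ be an associated countable set as in Proposition 1. It contains some $\sigma\le P_\theta^{\le N}$ with $|\sigma|\ge q$. Then $q\,\sigma\otimes\tau_{N,A}\le P_\theta$, and this measure has mass at least $q^2$. There are only countably many measures of this form, so Proposition 1 applies. ∎

**Proof of Corollary 3.** By (a) each coordinate family is dominated. By (3) it has a common minorant $\alpha_nR_n$, with $R_n$ a probability measure.

If the series converges, choose $N$ with $c:=\prod_{n>N}\alpha_n>0$. Then $c\bigotimes_{n>N}R_n\le P_\theta^{>N}$ for all $\theta$. The parameter set is a countable union of sets that are small for the first $N$ coordinates, and these sets are then small for the full family. Theorem 2 applies.

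Suppose the series diverges, and let $\rho_1,\rho_2,\dots$ be nonzero finite measures. Choose disjoint finite sets $B_j\subset\mathbb N$ with $\prod_{n\in B_j}\alpha_n<|\rho_j|$. As the parameters vary freely, (3) shows that this product is the Doeblin coefficient of the family of $B_j$-marginals. So we can choose $(\theta_n)_{n\in B_j}$ such that the $B_j$-marginal of $P_\theta$ is not bounded below by that of $\rho_j$. Doing this for all $j$ gives a $\theta$ with $\rho_j\not\le P_\theta$ for every $j$. Hence (b) fails. ∎

**Tools for Section 3.** We use the following published results for sets $T\subset\ell_2$. The first and third are also presented in [17].

- **(T1)** Talagrand [15]. If $g(T)<\infty$, there are $C<\infty$ and $t_k\in\ell_2$ with $\|t_k\|_2^2\log(k+1)\le1$ such that each $t\in T$ equals $\sum a_kt_k$ with $a_k\ge0$ and $\sum a_k\le C$.
- **(T2)** Bednorz and Latała [4, Theorem 1.1]. If $m_\epsilon(T)<\infty$ for a symmetric random sign $\epsilon$, then $T\subset T_1+T_2$ with $T_1$ bounded in $\ell_1$ and $g(T_2)<\infty$.
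- **(T3)** Talagrand [16]. If $\zeta$ is double exponential, then $m_\zeta(T)<\infty$ if and only if $\gamma_2(T,\|\cdot\|_2)+\gamma_1(T,\|\cdot\|_\infty)<\infty$.

We also use the consequence of the Gaussian Poincaré inequality [6, Chapter 3] that, for finite $F\subset\ell_2$,

$$\operatorname{var}\Bigl(\max_{t\in F}W(t)\Bigr)\le\max_{t\in F}\|t\|_2^2. \tag{5}$$

Finally, suppose that $P_\theta$ has $P_0$-density $e^{L_\theta}$, and put $N_F:=\max_{\theta\in F}(-L_\theta)$ for finite $F\subset T$. By (3) and Jensen's inequality,

$$\alpha(T)\ge\exp\bigl(-\sup\nolimits_F\mathbb EN_F\bigr). \tag{6}$$

Conversely, if $T$ is small, the essential infimum in (3) is not almost surely zero. Then there are $\kappa<\infty$ and $p>0$ with $P_0(N_F\le\kappa)\ge p$ for all $F$. For any square integrable $M_F\le N_F$, Chebyshev's inequality now gives

$$\mathbb EM_F\le\kappa+\sqrt{\operatorname{var}(M_F)/p}. \tag{7}$$

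**Proof of Theorem 4.** Let $T$ lie in the ball of radius $R$ about $0$, and put $M_F=\max_{\theta\in F}(-W(\theta))$. Then $\mathbb EM_F=g(F)$ and $M_F\le N_F\le M_F+R^2/2$. By (5), (6) and (7), $T$ is small if and only if $g(T)<\infty$. Every set is a countable union of bounded sets, and the coordinate families have representations. So Theorem 2 shows that (i) and (ii) are equivalent.

Under (iii), the normal tail bound and a union bound give $\mathbb E\sup_k|W(t_k)|<\infty$. Hence the sets $\{\sum a_kt_k:a\ge0,\ \|a\|_1\le j\}$ have finite width, and (ii) follows.

Under (ii), apply (T1) to the $j$th set to obtain vectors $t_{j,k}$. For $l=2^{j-1}(2k-1)$ put $t_l:=t_{j,k}/\sqrt{j+1}$. Since $\log(l+1)\le(j+1)\log(k+1)$, this sequence satisfies (iii). ∎

For Theorem 7 we need a variant of the contraction principle [10, Theorem 4.12] in which monotonicity replaces symmetry. The monotone choice of a maximizer in its proof is the argument of Topkis [18].

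**Lemma 13.** *Let $I,I'$ be intervals, and let $\Phi:I\times I'\to\mathbb R$ satisfy*

$$0\le\Phi(s',y')-\Phi(s',y)-\Phi(s,y')+\Phi(s,y)\le(s'-s)(y'-y)$$

*for $s\le s'$ and $y\le y'$. Let $\xi_1,\dots,\xi_N$ be independent copies of an $I'$-valued variable $\xi$, with $\xi$ and all $\Phi(s,\xi)$ integrable. Put $\bar\Phi(s,y)=\Phi(s,y)-\mathbb E\Phi(s,\xi)$. Then, for finite $F\subset I^N$,*

$$\mathbb E\max_{t\in F}\sum_{n\le N}\bar\Phi(t_n,\xi_n)\le\mathbb E\max_{t\in F}\sum_{n\le N}t_n(\xi_n-\mathbb E\xi).$$

*Proof.* We replace one summand at a time, conditioning on the other variables. It is therefore enough to show that, for any $a:F\to\mathbb R$,

$$\mathbb E\max_{t\in F}\bigl(a(t)+\bar\Phi(t_1,\xi)\bigr)\le\mathbb E\max_{t\in F}\bigl(a(t)+t_1(\xi-\mathbb E\xi)\bigr).$$

Let $t(y)$ be a maximizer of $a(t)+\bar\Phi(t_1,y)$ whose first coordinate $s(y)$ is as large as possible. Remaining ties are broken by a fixed ordering of $F$.

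The function $s$ is nondecreasing. Indeed, if $y<y'$ and $s(y)>s(y')$, the lower bound on $\Phi$ shows that $t(y)$ is also a maximizer at $y'$. This contradicts the choice of $s(y')$.

Let $\xi'$ be an independent copy of $\xi$. By monotonicity of $s$ and the upper bound on $\Phi$,

$$\Phi(s(\xi),\xi)-\Phi(s(\xi),\xi')-\Phi(s(\xi'),\xi)+\Phi(s(\xi'),\xi')\le(s(\xi)-s(\xi'))(\xi-\xi').$$

Taking expectations and dividing by two gives $\mathbb E\bar\Phi(s(\xi),\xi)\le\mathbb E\,s(\xi)(\xi-\mathbb E\xi)$. Adding $\mathbb Ea(t(\xi))$ to both sides proves the claim. ∎

**Proof of Theorem 7.** Under $P_0$ the coordinates $X_n$ are independent with distribution $\chi_1^2$. Put $\psi(u)=\log\cosh\sqrt{2u}$. The log likelihood ratio of the $n$th coordinate is $\psi(\lambda_nX_n)-\lambda_n$. From $u-u^2/3\le\psi(u)\le u$ and $\mathbb EX_n^2=3$ we get

$$0\le\lambda_n-\mathbb E\psi(\lambda_nX_n)\le\lambda_n^2. \tag{8}$$

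Hence $L_\lambda=\sum_n(\psi(\lambda_nX_n)-\lambda_n)$ converges almost surely and in $L_1$. By (8) and Jensen's inequality the $n$th Hellinger affinity is at least $e^{-\lambda_n^2/2}$. By Kakutani's theorem [8], $e^{L_\lambda}$ is therefore the $P_0$-density of $P_\lambda$.

*Equivalence of (i) and (ii).* By (2) and Theorem 2, it suffices to show that a set $T\subset\ell_2^+$ in the ball of radius $R$ is small if and only if $v(T)<\infty$.

Put $M_F=\max_{\lambda\in F}\sum_n\lambda_n(1-X_n)$. Since $\psi(u)\le u$, we have $M_F\le N_F$. Let $\lambda^*$ be a maximizer. Replacing $X_n$ by an independent copy $X_n'$ decreases $M_F$ by at most $\lambda_n^*X_n'$. We apply the one-sided Efron–Stein inequality [6, Theorem 3.1] to finitely many coordinates and pass to the $L_2$-limit. This gives $\operatorname{var}(M_F)\le3R^2$. By (7), smallness implies $v(T)<\infty$.

For the converse, apply Lemma 13 with $\xi=-X_1$ and $\Phi(s,y)=-\psi(-sy)$, $s\ge0\ge y$. Its hypothesis holds because, with $z=\sqrt{-2sy}$,

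$$\partial_s\partial_y\Phi=\frac12\Bigl(\frac{\tanh z}{z}+\frac1{\cosh^2z}\Bigr)\in[0,1].$$

Letting $N\to\infty$ and using (8) gives $\mathbb EN_F\le v(T)+R^2$. By (6), $T$ is small if $v(T)<\infty$.

*(iii) implies (ii).* The variable $\zeta=(X_1+X_2-X_3-X_4)/2$ is double exponential, and $\mathbb E[\zeta\mid X_3]=(1-X_3)/2$. Jensen's inequality and subadditivity of the maximum give

$$\tfrac12v(T)\le m_\zeta(T)\le v(T)+v(-T)\qquad\text{for all }T\subset\ell_2.$$

By (T3), $v(T_j)<\infty$. Since $1-X_n\le1$, the set $\{t\in\ell_1^+:\|t\|_1\le k\}$ has $v\le k$. Additivity of $v$ now gives (ii).

*(ii) implies (iii).* Let $v(T)<\infty$. By the last display and (T3), it is enough to find $T'$ with

$$T\subset T'+\ell_1^+,\qquad v(T')+v(-T')<\infty.$$

Let $\epsilon_n=1$ if $X_n$ is below its median, and $\epsilon_n=-1$ otherwise. These are symmetric signs, and $\mathbb E[1-X_n\mid\epsilon_n]=c\,\epsilon_n$ with $c>0$. Hence $m_\epsilon(T)\le v(T)/c<\infty$.

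Apply (T2) to $T$, and then (T1) to $T_2$. Write $t_k=t_k'+t_k''$, where $t_k''$ retains the coordinates of absolute value at most $1/\log(k+1)$. Then

$$\|t_k'\|_1\le\|t_k\|_2^2\log(k+1)\le1.$$

With $U:=\{\sum a_kt_k'':a\ge0,\ \|a\|_1\le C\}$ we thus have $T\subset U+B$ for some $\ell_1$-ball $B$.

Bernstein's inequality for Gaussian quadratic forms [6, Example 2.12] states that

$$\mathbb P\Bigl(\Bigl|\sum_nu_n(1-X_n)\Bigr|>2\|u\|_2\sqrt y+2\|u\|_\infty y\Bigr)\le2e^{-y}.$$

Take $u=t_k''$ and $y=r\log(k+1)$ with $r\ge2$. Then the absolute value of the sum exceeds $4r$ with probability at most $2(k+1)^{-r}$. So its supremum over $k$ is integrable, and $v(U)+v(-U)<\infty$.

Let $V:=B\cap(T-U)$. Then $T\subset U+V$ and $v(V)\le v(T)+v(-U)<\infty$. Let $V_-:=\{(\min(t_n,0))_n:t\in V\}$. Lemma 13 with $\xi=-X_1$ and $\Phi(s,y)=\min(s,0)\,y$ gives $v(V_-)\le v(V)<\infty$. The set $-V_-$ is nonnegative and bounded in $\ell_1$, so $v(-V_-)<\infty$ as well. Since $V\subset V_-+\ell_1^+$, the set $T':=U+V_-$ has the required properties. ∎

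**Proof of Theorem 9.** If $(h_n)$ is an orthonormal basis of $H$, the series $\sum(Z_n+\theta_n)h_n$ converges almost surely in $C(K)$ and has the law of $G+\theta$; see [5]. Our family is thus the image of a Gaussian shift family under a fixed map, and sufficiency follows from Theorem 4.

For necessity, let $\mu$ be the law of $G$. The $\mu$-density of $G+\theta$ is $\exp(W(\theta)-\|\theta\|_2^2/2)$, where $W$ has the same law under $\mu$ as in Section 3.1. Let $O\subset C(K)$ be the set of strictly positive functions. Since $K$ is connected, $|x|\in O$ means that $x\in O$ or $-x\in O$. The law of $|G+\theta|$, restricted to $O$, therefore has $\mu$-density

$$2e^{-\|\theta\|_2^2/2}\cosh W(\theta). \tag{9}$$

A representation for the squares gives one for the absolute values. After discarding unused mixing distributions, let $q_i$ be the $\mu$-densities of their restrictions to $O$. By (9), $\cosh W(\theta)$ is almost surely on $O$ an increasing limit of finite combinations $h$ of the $q_i$ with nonnegative rational coefficients.

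For $\theta\ne0$ we have $\cosh W(\theta)>1$ almost surely. As $\mu(O)>0$, there are such an $h\le\cosh W(\theta)$ and a rational $c>0$ for which $A=O\cap\{h\ge\cosh c\}$ has positive measure. Hence $\Theta\setminus\{0\}$ is covered by countably many sets

$$T=\{\theta\in H:\ |W(\theta)|\ge c\ \ \mu\text{-a.s. on }A\},\qquad\mu(A)>0,\ c>0.$$

We show that each $\eta\in T$ has a neighborhood in $T$ of finite width. As $T$ is separable, this will complete the proof.

Choose $y\in\mathbb R$ with $p:=\mu(A\cap\{|W(\eta)-y|<c/3\})>0$. Replacing $W$ by $-W$ if necessary, we may assume that $y\le0$. Choose $\delta>0$ with $9\delta^2<c^2p$, and suppose that $T_\delta=\{\theta\in T:\|\theta-\eta\|_2<\delta\}$ has infinite width.

Adding a point $\theta\in T_\delta$ to a finite set that contains $\eta$ raises its width by at most $\mathbb E(W(\theta-\eta))^+\le\delta$. Starting from $\{\eta\}$, which has width $0$, we therefore reach a finite $F\subset T_\delta$ with $|g(F)+y|\le\delta<c/3$.

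The variable $M=\max_{\theta\in F}W(\theta-\eta)$ has mean $g(F)$. By (5),

$$\mu\bigl(|M-g(F)|\ge c/3\bigr)\le9\delta^2/c^2<p.$$

So, on a subset of $A$ of positive measure,

$$\Bigl|\max_{\theta\in F}W(\theta)\Bigr|\le|W(\eta)-y|+|y+g(F)|+|M-g(F)|<c.$$

The maximum is attained by one of the finitely many elements of $F\subset T$, which contradicts the definition of $T$. ∎

**Proof of Theorem 11.** (a) Suppose that the representation is continuous. Given $\theta$ and $q\in(0,1)$, choose a finite set $I$ in the support of $w_\theta$ with $\sum_{i\in I}w_\theta(i)\ge q$. For $\eta$ near $\theta$ we have $w_\eta(i)\ge qw_\theta(i)$ for all $i\in I$. Thus $q\sum_{i\in I}w_\theta(i)Q_i$ is a common minorant of mass at least $q^2$, and (4) follows.

Conversely, assume (4). Cover $\Theta$ by countably many open sets, each with a common minorant $\rho_j$ of mass $1/2$. Let $(\phi_j)$ be a locally finite continuous partition of unity subordinate to this cover. Then $\sigma_\theta:=\sum_j\phi_j(\theta)\rho_j\le P_\theta$, and $P_\theta':=2(P_\theta-\sigma_\theta)$ is a probability measure.

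The new family again satisfies (4). To see this, fix $\theta$ and $\varepsilon>0$, and let $I$ be a finite set containing all $j$ with $\phi_j\not\equiv0$ on some neighborhood of $\theta$. For all $\eta$ in a sufficiently small ball about $\theta$ we have $P_\eta\ge\rho$ for a fixed $\rho$ with $|\rho|\ge1-\varepsilon$, and

$$\sigma_\eta\le\sigma:=\sum_{j\in I}\bigl(\phi_j(\theta)+\varepsilon/\#I\bigr)\rho_j.$$

Hence $P_\eta'\ge2(\rho-\sigma)^+$, a measure of mass at least $1-3\varepsilon$.

We can therefore iterate the construction. The remainder after $k$ steps has mass $2^{-k}$, so

$$P_\theta=\sum_{k\ge0}2^{-k}\sum_j\phi_{k,j}(\theta)\,\rho_{k,j}.$$

Each coefficient is continuous, and Scheffé's lemma gives continuity in $\ell_1$.

(b) By translation we may assume that $\theta=0$. Let $T=\Theta(0,r)$. For finite $F\subset T$ containing $0$ put $M_F=\max_{t\in F}(-W(t))\ge0$. Since $x\mapsto e^{-x}$ is $1$-Lipschitz on $[0,\infty)$, (5) gives $\mathbb Ee^{-M_F}\le e^{-g(F)}+r$. Using (3), (6) and $M_F\le N_F\le M_F+r^2/2$, we obtain

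$$e^{-g(T)-r^2/2}\le\alpha(T)\le e^{-g(T)}+r.$$

Now let $r\downarrow0$. ∎

**Proof of Theorem 12.** Let $(J,X)$ have the joint law given by the representation at $\theta$. Let $s_n$ be the score of the $n$th coordinate, divided by $(i_n^X)^{1/2}$. The $s_n$ are independent, with mean $0$ and variance $1$.

Their fourth moments are bounded. This is clear in the Gaussian case. In the chi-squared case the score is $X_n\psi'(\theta_nX_n)-1$ with $0\le\psi'\le1$, the $\theta_n$ are bounded, and the information is a positive continuous function on $[0,\infty)$.

Let $\phi$ be a bounded measurable function of $X_n$, and put $m(i)=\int\phi\,dQ_i$ and $w^t=w_{\theta+te_n}$. By the Cauchy–Schwarz inequality in $\ell_2(E)$,

$$|\mathbb E_{\theta+te_n}\phi-\mathbb E_\theta\phi|\le\bigl\|\sqrt{w^t}-\sqrt{w^0}\bigr\|_2\,\bigl\|m\,(\sqrt{w^t}+\sqrt{w^0})\bigr\|_2.$$

Suppose that $i_n^J<\infty$. Divide by $t$ and let $t\downarrow0$ along a sequence that attains the lower limit. Then $\sqrt{w^t}\to\sqrt{w^0}$ in $\ell_2(E)$, and we get

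$$i_n^X\,(\mathbb E\phi s_n)^2\le i_n^J\;\mathbb E\bigl(\mathbb E[\phi\mid J]^2\bigr).$$

Letting $\phi\to s_n$ in $L_2$ yields

$$i_n^X/i_n^J\le\mathbb E\bigl(\mathbb E[s_n\mid J]^2\bigr), \tag{10}$$

which holds trivially if $i_n^J=\infty$.

By Bessel's inequality, $\mathbb E[s_n1_{\{J=i\}}]\to0$ for each $i$. As $J$ is discrete, $\mathbb E[s_n\mid J]\to0$ almost surely. This sequence is bounded in $L_4$, so it converges in $L_2$. The first assertion now follows from (10).

In the Gaussian case fix $N$ and an index $i$ with $w_\theta(i)>0$. Put $b_n=\mathbb E[s_n\mid J=i]$ for $n\le N$. Jensen's inequality gives

$$e^{\|b\|_2^2}\le\mathbb E\Bigl[\exp\Bigl(\sum_{n\le N}b_ns_n\Bigr)\Bigm|J=i\Bigr]\le\frac{e^{\|b\|_2^2/2}}{w_\theta(i)}.$$

Thus $\|b\|_2^2\le2\log(1/w_\theta(i))$. Averaging over $i$, letting $N\to\infty$ and using (10) proves the second assertion. ∎
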